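# A sharp approximation gap for cost-sensitive Bregman divergences in softmax models

Claude

*Autonomous unpublished manuscript*

**Abstract** A cost-sensitive Bregman divergence can be built by smoothing the minimum of the expected decision costs. As the smoothing vanishes, the training objective tends to the total cost, but we show that its minimizers need not approach the minimum cost. For softmax models with $L\ge3$ classes and finite training sets, the worst-case limiting cost ratio is exactly $L$. This holds for the $R$-norm divergences of Santos-Rodríguez et al., and for every symmetric convex smoothing that is homogeneous or commutes with adding a constant. For the $R$-norm, the worst-case ratio is at least $L-1$ over invertible matrices with positive error costs, and exceeds one for every unequal choice of class weights. We then construct divergences that agree with the $R$-norm family in the MAP case and do reach the minimum cost, under a condition met by all these examples and by almost every cost matrix. Finally, for class weights $(1,1,\delta)$, we show that a smooth approximation of the Bayes risk recovers the value of the minimum cost only if its error times its sensitivity is at least of order $1/\delta$. The new family attains this order.

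**Keywords** Cost-sensitive learning · Bregman divergence · Softmax model · Lower bounds

## 1 Introduction

In cost-sensitive classification each type of error has its own price, and learning should make the total price small. When the posterior probabilities are estimated with a model that cannot represent them, the loss used for fitting determines which errors the classifier makes.

Three lines of work bring a tractable loss close to the decision cost:

1. Proper losses tailored to the costs. In binary problems, proper losses are mixtures of cost-weighted errors (Schervish 1989), and the mixture can be concentrated on the relevant threshold (Buja et al. 2005). Santos-Rodríguez et al. (2009) proposed a multiclass family of Bregman divergences based on the $R$-norm. More general sequences of divergences were studied by Santos-Rodríguez and Cid-Sueiro (2012).
2. Non-convex surrogates defined on scores, such as the probit and ramp losses (McAllester and Keshet 2011) and the perturbation gradient losses (Huang and Gupta 2024). They have guarantees relative to the best rule in the model, but they are not designed to estimate probabilities.
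3. Decision rules smoothed by adding noise to their scores (Berthet et al. 2020). The bias of this smoothing can be bounded when the scores are unlikely to lie near a tie (Aubin-Frankowski et al. 2024).

This paper belongs to the first line. Santos-Rodríguez et al. (2009, Sect. 4.1) showed that, at fixed parameters and away from ties, their objective tends to the total cost as $R\to\infty$. They concluded that the resulting classifiers asymptotically minimize the cost on non-separable data. We determine how far this conclusion holds for their softmax model.

It holds for the maximum a posteriori (MAP) costs, but for $L\ge3$ it fails for every unequal choice of class weights. Over all cost matrices, the best guarantee is $L$ times the minimum cost. Replacing the norm by log-sum-exp, a Moreau envelope or Gaussian smoothing gives the same factor. The reason is that the model can move probability to a cheap class at a sample that it misclassifies. This leaves the decision unchanged, but the divergence then charges only a fraction of the error.

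We also show that the gap can be closed with Bregman divergences, under a mild condition on the costs. The construction averages the Bayes risk over random class weights. It borrows from the probit loss the idea of averaging over nearby classifiers in the model. What is new is that the loss is proper and that the unperturbed classifier eventually has exactly the minimum cost, on any finite training set. The price is a higher sensitivity, and for a family of three-class problems we prove a matching lower bound.

Sect. 2 sets up the learning problem, and Sect. 3 presents the two constructions. Their minimizers are analyzed in Sect. 4 and their sensitivity in Sect. 5. Sect. 6 collects the conclusions and open questions.

## 2 Decisions, divergences and learning

### 2.1 Cost matrices

Let $\mathcal P_L$ be the probability simplex, with vertices $\mathbf u_1,\dots,\mathbf u_L$, and let $\circ$ denote the componentwise product. Deciding $i$ when the true class is $j$ costs $c_{ij}\ge0$. We assume that $c_{ii}=0$ and that $s=\max_{i,j}c_{ij}>0$.

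The matrix $\mathbf C$ is *positive* if $c_{ij}>0$ for all $i\ne j$. It is *class-weighted* if $c_{ij}=a_j>0$ for all $i\ne j$. The MAP case is $a_1=\dots=a_L=1$.

For $\mathbf y\ge0$, the Bayes risk is
$$h_\infty(\mathbf y)=\min_i(\mathbf{Cy})_i ,$$
and the decision $\hat m(\mathbf y)$ is the first index attaining the minimum. We call $\mathbf y$ a *tie* if two unequal rows of $\mathbf C$ attain it. Ties lie in finitely many hyperplanes.

### 2.2 Learning with a softmax model

A training set consists of finitely many inputs $\mathbf x^k\in\mathbb R^N$ with labels $m^k$. The posterior probabilities are estimated by
$$\mathbf y(\mathbf x)=\operatorname{softmax}(\mathbf{Wx}+\mathbf b),\qquad \mathbf w=(\mathbf W,\mathbf b). \tag{1}$$
This is model (28) of Santos-Rodríguez et al. (2009), with the feature map absorbed into $\mathbf x$. Writing $\mathbf y^k=\mathbf y(\mathbf x^k)$, the total cost is
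$$J(\mathbf w)=\sum_k c_{\hat m(\mathbf y^k),\,m^k}.$$
It takes finitely many values. Let $J^*$ be its minimum over the parameters for which no $\mathbf y^k$ is a tie. Samples may be repeated, so up to a common factor they may be given positive rational weights.

An *entropy* is a concave function $h$ on $\mathcal P_L$ that vanishes at the vertices and is differentiable in the interior. Its Bregman divergence and training objective are
$$D_h(\mathbf p,\mathbf y)=h(\mathbf y)-h(\mathbf p)+(\mathbf p-\mathbf y)^T\nabla h(\mathbf y),\qquad O_h(\mathbf w)=\sum_kD_h(\mathbf u_{m^k},\mathbf y^k).$$
For a sequence of entropies indexed by $R=2,3,\dots$, we write $D_R$ and $O_R$.

**Definition 1** Parameters $\mathbf w_R$ form a *minimizing sequence* if $O_R(\mathbf w_R)-\inf O_R\to0$. A sequence of entropies is *cost-minimizing* for $\mathbf C$ if, for every training set and every minimizing sequence, $J(\mathbf w_R)=J^*$ for all large $R$.

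Exact minimizers, when they exist, form a minimizing sequence. Our lower bounds on the cost hold for every minimizing sequence. They are also unaffected by requiring strict concavity, because adding $(1-\|\mathbf y\|_2^2)/R$ to the entropies changes $O_R$ by a uniformly vanishing amount.

### 2.3 Accuracy and sensitivity

**Definition 2** For an entropy that is twice differentiable in the interior, the *approximation error* and the *maximal sensitivity* are
$$\varepsilon(h)=\sup_{\mathbf y}|h(\mathbf y)-h_\infty(\mathbf y)|,\qquad S(h)=\sup_{\mathbf y,\mathbf v}\bigl(-\mathbf v^T\nabla^2h(\mathbf y)\mathbf v\bigr).$$
The second supremum is over interior points $\mathbf y$ and unit vectors $\mathbf v$ with $\sum_jv_j=0$.

The quantity maximized in $S(h)$ is the sensitivity defined by Santos-Rodríguez et al. (2009).

## 3 Designing the divergences

### 3.1 Smoothing over decisions

Let $\mathbf z(\mathbf y)=s\mathbf 1-\mathbf{Cy}$. The largest components of $\mathbf z$ mark the cheapest decisions, and $z_i\ge sy_i$ on $\mathcal P_L$.

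**Definition 3** A *smoothed maximum* is a sequence of convex, permutation-invariant functions $\Phi_R$ on $\mathbb R^L$, differentiable on $(0,\infty)^L$, such that:

1. $\Phi_R(\mathbf z)\to\max_iz_i$ pointwise on an open set containing $[0,\infty)^L\setminus\{0\}$;
2. each $\Phi_R$ is positively homogeneous of degree one, or satisfies $\Phi_R(\mathbf z+t\mathbf 1)=\Phi_R(\mathbf z)+t$.

The associated entropies are
$$h_R(\mathbf y)=-\Phi_R(\mathbf z(\mathbf y))+\sum_jy_j\Phi_R(\mathbf z(\mathbf u_j)). \tag{2}$$
Examples of smoothed maxima include $R^{-1}\log\sum_ie^{Rz_i}$, the Moreau envelopes of the maximum, and its isotropic Gaussian smoothings.

The choice $\Phi_R=\|\cdot\|_R$ gives the *$R$-norm family* of Santos-Rodríguez et al. (2009). Their definition uses the maximum of row $i$ in place of $s$, but their identity (18) between the largest $z_i$ and the cheapest decision requires a common value. The two conventions agree in Theorems 2 and 4 below, and in Theorem 3 when the largest weight occurs twice.

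**Lemma 1** *For a smoothed maximum, uniformly over interior points $\mathbf y$, the distance from $\nabla\Phi_R(\mathbf z(\mathbf y))$ to $\mathcal P_L$ tends to zero, and*
$$D_R(\mathbf u_m,\mathbf y)=\sum_ic_{im}\,\partial_i\Phi_R(\mathbf z(\mathbf y))+o(1). \tag{3}$$

*Proof* We use two facts on finite convex functions that converge pointwise to a finite limit on an open convex set (Rockafellar 1970, Theorems 10.8 and 24.5). The convergence is uniform on compact subsets. Also, if $\mathbf z_R\to\mathbf z$ in that set, the subgradients at $\mathbf z_R$ approach the subdifferential of the limit at $\mathbf z$.

The subgradients of the maximum at $\mathbf z$ are the probability vectors supported on its largest components. Since $\mathbf z(\mathcal P_L)$ is compact and excludes $0$, the first claim follows. It also follows that $\nabla\Phi_R(\mathbf z)^T\mathbf z-\Phi_R(\mathbf z)\to0$ uniformly. With $\boldsymbol\zeta=\mathbf z(\mathbf u_m)$, we have
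$$D_R(\mathbf u_m,\mathbf y)=\Phi_R(\boldsymbol\zeta)-\nabla\Phi_R(\mathbf z)^T\boldsymbol\zeta+\nabla\Phi_R(\mathbf z)^T\mathbf z-\Phi_R(\mathbf z).$$
Since $\zeta_i=s-c_{im}$ and $\Phi_R(\boldsymbol\zeta)\to s$, this gives (3). ∎

For the $R$-norm, put $q_i=z_i^R/\sum_lz_l^R$. Then $\partial_i\Phi_R=q_i^{1-1/R}\in[q_i,q_i+1/R]$. Hence $O_R$ has the same minimizing sequences as
$$\tilde O_R(\mathbf w)=\sum_k\sum_iq_i(\mathbf y^k)\,c_{i,m^k}. \tag{4}$$
This is the cost of a randomized decision rule. That rule need not be a mixture of classifiers of the form (1), so it can be cheaper than all of them.

### 3.2 Averaging over class weights

Let $G_1,\dots,G_L$ be independent Gumbel variables, with $P\{G_j\le t\}=\exp(-e^{-t})$. Put $\xi_j=e^{G_j/R}/\Gamma(1-1/R)$. Then $E\xi_j=1$, and $E|\xi_j-1|\to0$ by dominated convergence. We define the *reweighted family* by
$$g_R(\mathbf y)=E\{h_\infty(\boldsymbol\xi\circ\mathbf y)\}=E\Bigl\{\min_i\sum_jc_{ij}\xi_jy_j\Bigr\}. \tag{5}$$

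**Proposition 1** *The function $g_R$ is an entropy, infinitely differentiable in the interior, and strictly concave on $\mathcal P_L$ if $\mathbf C$ is positive. Its divergence satisfies*
$$D_R(\mathbf u_m,\mathbf y)=E\{\xi_m\,c_{\hat m(\boldsymbol\xi\circ\mathbf y),\,m}\}. \tag{6}$$
*For class-weighted costs,*
$$g_R(\mathbf y)=\mathbf a^T\mathbf y-\|\mathbf a\circ\mathbf y\|_R. \tag{7}$$
*In particular, $g_R$ is the $R$-norm entropy when all weights are equal.*

*Proof* Like $h_\infty$, the function $g_R$ is concave, homogeneous and zero at the vertices. In the variables $R\log y_j$, it is a convolution with Gumbel densities. All derivatives of these densities are $O(e^{-|t|})$, so we may differentiate under the integral any number of times.

The function $h_\infty$ is Lipschitz, and for $\mathbf y>0$ the point $\boldsymbol\xi\circ\mathbf y$ is almost surely not a tie. So $\partial_mg_R$ is the right side of (6). Euler's identity gives $D_R(\mathbf u_m,\mathbf y)=\partial_mg_R(\mathbf y)$.

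Let $\mathbf C$ be positive, and let $\mathbf y\neq\mathbf y'$ in $\mathcal P_L$. Choose $j,l$ with $y_jy'_l\ne y_ly'_j$. On the quadrant spanned by $\mathbf u_j$ and $\mathbf u_l$, the function $h_\infty$ vanishes on the axes and is positive between them, so it has a kink along an interior ray. Some $\boldsymbol\xi\geq0$ supported on $\{j,l\}$ places $\boldsymbol\xi\circ\mathbf y$ and $\boldsymbol\xi\circ\mathbf y'$ on opposite sides of this ray. The midpoint concavity inequality is strict for this $\boldsymbol\xi$, and hence on an open set of positive vectors $\boldsymbol\xi$. This proves strict concavity.

Finally, $\max_j\{G_j+R\log(a_jy_j)\}$ has the law of $G_1+R\log\|\mathbf a\circ\mathbf y\|_R$, as one sees by multiplying distribution functions. (This is the stability property behind the logit model; see McFadden 1974.) Since $h_\infty(\mathbf y)=\mathbf a^T\mathbf y-\max_ja_jy_j$, we obtain (7). ∎

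## 4 Asymptotic analysis

### 4.1 The exact ratio of a smoothed maximum

**Theorem 1** *For every smoothed maximum, cost matrix, training set and minimizing sequence, $J(\mathbf w_R)\le LJ^*$ for all large $R$.*

*Proof* By symmetry and convexity, $z_i\ge z_l$ implies $\partial_i\Phi_R\ge\partial_l\Phi_R$. Lemma 1 therefore gives $\partial_{\hat m}\Phi_R\ge1/L-o(1)$, and so $O_R\ge J/L-o(1)$ uniformly in $\mathbf w$.

At fixed parameters without ties, the gradient in (3) concentrates on the optimal rows, so $O_R\to J$. Thus $\limsup_R\inf O_R\le J^*$, and $\limsup_RJ(\mathbf w_R)\le LJ^*$. The claim follows because $J$ takes finitely many values. ∎

The lower bounds use one property of model (1).

**Lemma 2** *Suppose that $c_{2j}\ge c_{1j}$ for all $j\ne2$, and that $z_2\ge z_1$ at both ends of a segment of inputs. Then each of $z_2/z_1$ and $z_2-z_1$ attains its minimum over the segment at an end.*

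*Proof* For $\rho\ge1$ and $t\ge0$,
$$z_2-\rho z_1-t=\sum_j\bigl[(s-c_{2j})-\rho(s-c_{1j})-t\bigr]y_j ,$$
and the coefficients with $j\neq2$ are nonpositive. Each $y_j/y_2$ is a convex function of $\mathbf x$. Dividing by $y_2$ shows that $\{\mathbf x:z_2-\rho z_1\ge t\}$ is convex. Take $t=0$ for the ratio and $\rho=1$ for the difference. ∎

The next three proofs follow one plan. We build a training set with $J^*\le1$ and bound the objective from below on $\{J<\pi\}$, for some $\pi>1$. We then exhibit parameters whose objective has a strictly smaller limit. Every minimizing sequence must then satisfy $J(\mathbf w_R)\ge\pi$ for large $R$. Theorem 1 shows that $J^*>0$ in each case.

**Theorem 2** *Let $L\ge3$ and $\pi<L$. There are a cost matrix and a training set on three points of the real line, with $J^*>0$, such that for every smoothed maximum and every minimizing sequence, $J(\mathbf w_R)\ge\pi J^*$ for all large $R$.*

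*Proof* We may take $\pi$ rational and greater than one. Let the first row of $\mathbf C$ be $\mathbf u_2^T$, and let all other rows be $\mathbf u_1^T$. Then $s=1$ and
$$\mathbf z=(1-y_2,\,1-y_1,\dots,1-y_1).$$
Take inputs $0,1,2$ with labels $2,1,2$ and weights $\pi,1,\pi$. Always deciding 2 costs 1, so $J^*\le1$.

Let $r(x)=\partial_1\Phi_R(\mathbf z(\mathbf y(x)))$. By Lemma 1, uniformly in $\mathbf w$, we have $r\ge-o(1)$ and
$$O_R=\pi r(0)+1-r(1)+\pi r(2)+o(1).$$
By convexity and the second condition in Definition 3, $r$ is a nonincreasing function of $z_2/z_1$ or of $z_2-z_1$. If $J<\pi$, then $z_2\ge z_1$ at $0$ and at $2$. Lemma 2 gives $r(1)\le\max\{r(0),r(2)\}$, so $O_R\ge1-o(1)$.

Now take the logits $t_R(2x-1,\,4x-4,\,0,\dots,0)$ with $t_R\to\infty$. At the three inputs, $\mathbf z$ tends to $\mathbf 1$, $\mathbf u_1$ and $\mathbf 1-\mathbf u_1$, respectively. Hence $r(1)\to1$ and $r(2)\to0$. Each $\nabla\Phi_R$ is continuous at $\mathbf 1$, and $\partial_1\Phi_R(\mathbf 1)\to1/L$ by symmetry. If $t_R$ grows fast enough, then $r(0)\to1/L$, and $O_R\to\pi/L<1$. ∎

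This example uses identical decisions, which dilute the share of the remaining one, as in Debreu's (1960) objection to Luce's choice model. It also uses classes of zero cost. We show next that the $R$-norm family fails without either feature.

### 4.2 Class-weighted costs

In this subsection and the next we work with (4), and we write
$$r=\frac{q_1}{q_1+q_2}=\frac1{1+(z_2/z_1)^R},\qquad\text{so that}\quad q_1\le r\le1-q_2 .$$

**Theorem 3** *Let $L\ge3$, and let $\mathbf C$ be class-weighted with weights that are not all equal. There is a training set on three points of the real line for which every minimizing sequence of the $R$-norm family has $J(\mathbf w_R)>J^*$ for all large $R$.*

*Proof* The argument does not depend on how ties are broken, so we may number the classes to have $a_3<s$. Take inputs $0,1,X$, where $X>2$, with labels $2,1,2$. Choose their weights so that, after a common rescaling, errors at these inputs cost $\pi,1,\pi$. Here $\pi>1$ can be as close to 1 as we wish, and $J^*\le1$.

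If $J<\pi$, both ends receive decision 2, and Lemma 2 gives
$$\tilde O_R\ge r(0)+1-r(1)+r(X)\ge1 .$$

For $\tau>0$, consider the parameters for which
$$\frac{a_1y_1}{a_2y_2}=e^{\tau(1-2x/X)/R},\qquad\frac{a_jy_j}{a_2y_2}=\frac{e^{-x}}2\quad(j\ge3).$$
Since $z_i=a_iy_i+\sum_j(s-a_j)y_j$, at each input we have $q_j\to0$ for $j\ge3$ and
$$R\log\frac{z_1}{z_2}\to\frac{\tau(1-2x/X)}{\omega(x)},\qquad \omega(x)=1+\sum_{j\le2}\frac{s-a_j}{a_j}+\frac{e^{-x}}2\sum_{j\ge3}\frac{s-a_j}{a_j}.$$
The function $\omega$ is strictly decreasing because $a_3<s$. With $\sigma(t)=1/(1+e^t)$, the limit of $\tilde O_R$ is
$$\pi-\pi\,\sigma\Bigl(\frac\tau{\omega(0)}\Bigr)+\sigma\Bigl(\frac{\tau(1-2/X)}{\omega(1)}\Bigr)+\pi\,\sigma\Bigl(\frac\tau{\omega(X)}\Bigr). \tag{8}$$

Fix $X$ so large that $(1-2/X)/\omega(1)>1/\omega(0)$. As $\tau\to\infty$, the last two terms of (8) decay at a faster exponential rate than the second. So for some $\tau$, (8) is less than 1 at $\pi=1$. It remains so for $\pi>1$ close to 1. ∎

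### 4.3 Positive costs

**Theorem 4** *Let $L\ge3$ and $\pi<L-1$. There are a positive invertible cost matrix and a training set on $2L-1$ points of $\mathbb R^{L-1}$, with $J^*>0$, such that every minimizing sequence of the $R$-norm family has $J(\mathbf w_R)\ge\pi J^*$ for all large $R$.*

*Proof* Take $\pi>1$ rational and put $\theta=\pi/(L-1)<1$. Fix $\eta\in(0,1)$ with
$$\theta\,(1+(L-3)\eta)<(1+\theta)/2 . \tag{9}$$
The number $\delta\in(0,\eta/2)$ will be chosen last. For $i\ne j$, set
$$c_{ij}=\begin{cases}1&\text{if }j=1\text{ or }(i,j)=(1,2),\\ \delta&\text{if }j=L,\\ \eta&\text{otherwise.}\end{cases}$$
Then $s=1$ and
$$z_1-z_2=y_1-y_2,\qquad z_j-z_2=\eta(y_j-y_2)\ \ (3\le j<L),\qquad z_L-z_2=\delta y_L-\eta y_2. \tag{10}$$
By (10), a vector in the kernel of $\mathbf C$ is a multiple of a positive vector, so $\mathbf C$ is invertible. Under (1), each difference in (10) has the sign of an affine function of $\mathbf x$.

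Index the input coordinates by $1,3,4,\dots,L$, with basis vectors $\mathbf e_j$, and let $H=\lceil2/\delta\rceil$. The training set is as follows, where $j$ ranges over $3,\dots,L$.

| Input | $\mathbf 0$ | $\mathbf e_1$ | $2\mathbf e_1$ | $\mathbf e_j$ | $2\mathbf e_j$ |
|---|---|---|---|---|---|
| Label | 2 | 1 | 2 | 2 | $j$ |
| Weight | $\pi$ | 1 | $H$ | $H$ | $H$ |

For large $t$, the logits $t(-1,0,2x_3-3,\dots,2x_L-3)$ err only at $\mathbf e_1$. So $J^*\le1$.

*The objective on $\{J<\pi\}$.* If a sample of weight $H$ is misclassified, its label $m$ has $q_m\le1/2$, and $\tilde O_R\ge H\delta/2\ge1$.

Suppose instead that all these samples are correctly classified. For each $j\ge3$ we have $z_j\le z_2$ at $\mathbf e_j$ and $z_j>z_2$ at $2\mathbf e_j$, so $z_j<z_2$ at the origin. Decision 1 at the origin would cost $\pi$, so the decision there is 2. It follows that $r(\mathbf 0)\le1/2$, and that $q_1+q_2\ge1/(L-1)$ at the origin. The origin therefore contributes at least $\pi q_1\ge\theta r(\mathbf 0)$.

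Lemma 2 gives $r(\mathbf e_1)\le r(\mathbf 0)+r(2\mathbf e_1)$. Since $H\eta\ge1$,
$$\tilde O_R\ge\theta r(\mathbf 0)+1-r(\mathbf e_1)+r(2\mathbf e_1)\ge1-(1-\theta)r(\mathbf 0)\ge\frac{1+\theta}2 .$$

*Parameters with a smaller objective.* Put $\tau=\delta^{-1/2}$ and
$$f_1=3-2x_1-4\sum_{3\le l<L}x_l,\qquad f_j=2x_j-3\quad(3\le j<L).$$
Use the logits $v_2=0$, $v_j=\tau f_j/R-x_L$ for $j\ne2,L$, and
$$v_L=\Bigl(1-\sum_{l\ne L}x_l\Bigr)\log\frac\eta{2\delta}+x_L\log\frac32 .$$
We first let $R\to\infty$ with $\delta$ fixed.

At $\mathbf e_L$ and $2\mathbf e_L$, the ratio $\delta y_L/(\eta y_2)$ equals $3/4$ and $9/8$, and in the limit $y_j<y_2$ for $j\ne2,L$. By (10), the label is the only optimal decision in the limit. The contributions of these two samples tend to zero.

At the other inputs, $\delta y_L/(\eta y_2)\le1/2$, so $q_L\to0$. The probabilities $y_1,\dots,y_{L-1}$ have the common limit $\bar y=1/(L-1+e^{v_L})$, and $z_1,\dots,z_{L-1}$ have a common limit $\bar z\in(0,1]$. By (10),
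$$(q_1,\dots,q_{L-1})\to\operatorname{softmax}\Bigl(\frac{\tau\bar y}{\bar z}\,\mathbf f\Bigr),\qquad\mathbf f=(f_1,0,\eta f_3,\dots,\eta f_{L-1}). \tag{11}$$

At those of these inputs other than the origin, $v_L\le0$, so $\bar y/\bar z\ge1/L$. There the component of $\mathbf f$ at the label exceeds all others by at least $\eta$. The limiting contributions of these samples therefore total at most $2L^2He^{-\tau\eta/L}$, which tends to zero as $\delta\to0$.

At the origin, $\bar y\le2\delta/\eta$, and $\bar z\to1$ as $\delta\to0$. So $\tau\bar y/\bar z\to0$, and (11) tends to the uniform distribution. The contribution of the origin tends to $\theta(1+(L-3)\eta)$. By (9), $\lim_R\tilde O_R<(1+\theta)/2$ once $\delta$ is small. ∎

The competing parameters in Theorems 3 and 4 stay bounded as $R\to\infty$. Both results therefore persist when training is restricted to a sufficiently large fixed ball.

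### 4.4 Minimum cost as a limit

We turn to the reweighted family. The decision regions are the polyhedral cones
$$Q_i=\{\mathbf y\ge0:(\mathbf{Cy})_i=h_\infty(\mathbf y)\}.$$

**Definition 4** The matrix $\mathbf C$ is *regular* if, whenever $Q_i$ contains a nonzero vector with support $T$, the set $Q_i\cap\mathbb R^T$ has nonempty interior in $\mathbb R^T$.

A positive matrix is regular if a class of probability zero is never an optimal decision. Indeed, then $i\in T$, and $Q_i$ contains all nonnegative vectors near $\mathbf u_i$. This covers class-weighted costs and, by (10), the matrix of Theorem 4. The matrix of Theorem 2, whose regions are $y_1\ge y_2$ and $y_1\le y_2$, is also regular.

Moreover, almost every cost matrix is regular. For almost every $\mathbf C$, any $|T|$ or fewer of the differences between row $i$ and the other rows are linearly independent when restricted to $T$. The differences active at a point with support $T$ are orthogonal to that point, so there are fewer than $|T|$ of them. They are thus independent, and a small displacement in $\mathbb R^T$ makes all the inequalities strict.

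**Lemma 3** *If $\mathbf C$ is regular, there is $\kappa>0$ such that, for all $R\ge2$ and all positive $\mathbf y\in Q_i$, the set $\{\mathbf t\in[-2,2]^L:\mathbf y\circ e^{\mathbf t/R}\in Q_i\}$ has volume at least $\kappa^L$.*

*Proof* Fix finitely many generators $\boldsymbol\gamma$ of each cone $Q_i$. By regularity and convexity, a generator with support $T$ is a limit of interior points of $Q_i\cap\mathbb R^T$. So there are vectors $\boldsymbol\gamma'$ with $|\boldsymbol\gamma'-\boldsymbol\gamma|\le\boldsymbol\gamma/2$ componentwise, and a common $\kappa\in(0,1/2]$, such that
$$\boldsymbol\gamma'+\boldsymbol\rho\circ\boldsymbol\gamma\in Q_i\quad\text{whenever }\|\boldsymbol\rho\|_\infty\le\kappa .$$

Write $\mathbf y=\sum\lambda_\gamma\boldsymbol\gamma$ with $\lambda_\gamma\ge0$. Then $\sum\lambda_\gamma\boldsymbol\gamma'=\mathbf y+\boldsymbol\alpha\circ\mathbf y$ with $\|\boldsymbol\alpha\|_\infty\le1/2$, and $\mathbf y+(\boldsymbol\alpha+\boldsymbol\rho)\circ\mathbf y\in Q_i$. By convexity, $\mathbf y+(\boldsymbol\alpha+\boldsymbol\rho)\circ\mathbf y/R\in Q_i$. As $\boldsymbol\rho$ varies, the points with coordinates $t_j=R\log(1+(\alpha_j+\rho_j)/R)$ fill a box in $[-2,2]^L$ whose sides are at least $\kappa$. ∎

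**Theorem 5** *Consider the reweighted family, with any cost matrix, training set and minimizing sequence $\mathbf w_R=(\mathbf W_R,\mathbf b_R)$. Then $\inf O_R\to J^*$ and*
$$P\{J(\mathbf W_R,\mathbf b_R+\mathbf G/R)=J^*\}\to1 .$$
*If $\mathbf C$ is regular, then $J(\mathbf w_R)=J^*$ for all large $R$, so the family is cost-minimizing.*

*Proof* Multiplying $\mathbf y$ by $\boldsymbol\xi$ gives the same decision as adding $\mathbf G/R$ to the biases. By (6), uniformly in $\mathbf w$,
$$O_R(\mathbf W,\mathbf b)=E\{J(\mathbf W,\mathbf b+\mathbf G/R)\}+o(1).$$
The perturbed parameters almost surely produce no ties, so the cost inside the expectation is at least $J^*$. At an optimal $\mathbf w$ without ties, the expectation tends to $J^*$. Hence $\inf O_R\to J^*$ and
$$E\{J(\mathbf W_R,\mathbf b_R+\mathbf G/R)\}\to J^*. \tag{12}$$
Since $J$ takes finitely many values, the probability statement follows.

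Now let $\mathbf C$ be regular, and suppose that $J(\mathbf w_R)\ne J^*$ along a subsequence. Let $\mathbf x_1,\dots,\mathbf x_n$ be the distinct inputs, and let $\mathbf y_{k,R}$ be the output of $\mathbf w_R$ at $\mathbf x_k$. Let $F_{k,R}(\mathbf t)$ be the total cost of the samples at $\mathbf x_k$ when this output is replaced by $\mathbf y_{k,R}\circ e^{\mathbf t/R}$.

*Step 1: passing to the limit.* For each $k$ and each nonzero difference $\mathbf d$ of two rows of $\mathbf C$, put
$$\boldsymbol\nu_R=\frac{\mathbf d\circ\mathbf y_{k,R}}{\|\mathbf d\circ\mathbf y_{k,R}\|_1},\qquad\beta_R=R\,\mathbf 1^T\boldsymbol\nu_R .$$
For fixed $\mathbf t$, the number $\mathbf d^T(\mathbf y_{k,R}\circ e^{\mathbf t/R})$ is a positive multiple of $\beta_R+\boldsymbol\nu_R^T\mathbf t+O(1/R)$. Pass to a further subsequence along which, for all $k$ and $\mathbf d$, we have $\boldsymbol\nu_R\to\boldsymbol\nu\ne0$ and $\beta_R\to\beta\in[-\infty,\infty]$.

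Let $Z$ be the union of the hyperplanes $\beta+\boldsymbol\nu^T\mathbf t=0$ with finite $\beta$. For $\mathbf t\notin Z$, every comparison of unequal rows eventually has a fixed nonzero sign. So $F_{k,R}(\mathbf t)$ eventually equals a value $F_k(\mathbf t)$, and $F_k$ is constant on each cell of the complement of $Z$.

Let $A:\mathbb R^N\to\mathbb R^L$ be affine, with $A(\mathbf x_k)\notin Z$ for all $k$. Adding $A/R$ to the logits gives another member of model (1), which has no ties for large $R$. Therefore
$$\sum_kF_k(A(\mathbf x_k))\ge J^*. \tag{13}$$
In particular, $\sum_kF_k\ge J^*$ off $Z$. By (12) and bounded convergence, $E\sum_kF_k(\mathbf G)=J^*$. Every cell has positive probability, so $\sum_kF_k=J^*$ on every cell.

*Step 2: each $F_k$ is constant.* Let $\mathbf t_0$ lie on exactly one of the distinct hyperplanes, with normal $\boldsymbol\nu$. For small $\alpha>0$, define the jumps
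$$\Delta_k=F_k(\mathbf t_0+\alpha\boldsymbol\nu)-F_k(\mathbf t_0-\alpha\boldsymbol\nu).$$
Suppose that the set $\{\mathbf x_l:\Delta_l\ne0\}$ is nonempty, and let $\mathbf x_k$ be a vertex of its convex hull. Choose an affine function $\lambda$ that is positive at $\mathbf x_k$, negative at the other points of this set, and nonzero at every input.

Apply (13) to $A(\mathbf x)=\mathbf t_0\pm\alpha\lambda(\mathbf x)\boldsymbol\nu$ with $\alpha$ small. Since $\sum_lF_l=J^*$ on both sides of the hyperplane, we get $J^*\pm\Delta_k\ge J^*$. This contradicts $\Delta_k\neq0$.

So all jumps vanish. Any two cells are joined by a path crossing $Z$ at finitely many such points $\mathbf t_0$. Hence each $F_k$ equals a constant $\phi_k$, and $\sum_k\phi_k=J^*$.

*Step 3: removing the perturbation.* By bounded convergence, the volume of $\{\mathbf t\in[-2,2]^L:F_{k,R}(\mathbf t)\ne\phi_k\}$ tends to zero. By Lemma 3, and because ties have volume zero, $F_{k,R}(\mathbf t)=F_{k,R}(\mathbf 0)$ on a part of this cube of volume at least $\kappa^L$. So $F_{k,R}(\mathbf 0)=\phi_k$ for large $R$ in the subsequence. Summing over $k$ gives $J(\mathbf w_R)=J^*$, a contradiction. ∎

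Proposition 1 and Theorems 3 and 5 settle the class-weighted case.

**Corollary 1** *For class-weighted costs and $L\ge3$, the $R$-norm family is cost-minimizing if and only if all weights are equal. The family (7) is cost-minimizing for all weights.*

## 5 Sensitivity analysis

Let $L=3$, with class weights $(1,1,\delta)$ and $0<\delta\le1/4$. The $R$-norm entropy $h_R$ and the reweighted entropy $g_R$ both have approximation error at most $3^{1/R}-1\le2/R$.

The Hessian of $\|\cdot\|_R$ at a positive vector $\mathbf z$ is at most $(R-1)/\|\mathbf z\|_R$ times the identity. We have $\|\mathbf z(\mathbf y)\|_R\ge1/3$ and $\|\mathbf a\circ\mathbf y\|_R\ge\delta/3$, and the spectral norm of $\mathbf C$ is at most 2. It follows that
$$\varepsilon(h_R)S(h_R)\le24,\qquad\varepsilon(g_R)S(g_R)\le6/\delta. \tag{14}$$

We show that the factor $1/\delta$ is needed to recover the value $J^*$. Consider the two training sets with inputs $0,1,2$, unit weights, and labels $2,1,2$ or $1,2,1$. The classifiers (1) are linear for these costs, so $J^*=1$ on both sets.

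**Theorem 6** *For these costs, let $h$ be any entropy that is twice differentiable in the interior, and write $\varepsilon=\varepsilon(h)$ and $S=S(h)$. On at least one of the two training sets,*
$$\inf O_h\le\frac12+\frac{14\varepsilon}\delta+40\sqrt{\delta\varepsilon S}. \tag{15}$$
*Consequently, a sequence of such entropies with $\varepsilon\to0$ and $\inf O_h\to J^*$ on both sets satisfies $\liminf\varepsilon S\ge1/(6400\,\delta)$.*

*Proof* We may assume that $S<\infty$. Also $\varepsilon>0$, since $h_\infty$ is not differentiable. Let $T_{\mathbf y}$ be the affine function tangent to $h$ at $\mathbf y$, so that $D_h(\mathbf u_m,\mathbf y)=T_{\mathbf y}(\mathbf u_m)$.

Suppose that $\mathbf y=(1-\lambda)\mathbf y'+\lambda\mathbf p$, where $0<\lambda\le1$ and the probability vectors $\mathbf y',\mathbf p$ lie in a common region $Q_i$. Concavity gives $\lambda T_{\mathbf y}(\mathbf p)\le h(\mathbf y)-(1-\lambda)h(\mathbf y')$. Since $h_\infty$ is linear on $Q_i$,
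$$T_{\mathbf y}(\mathbf p)\le h_\infty(\mathbf p)+2\varepsilon/\lambda. \tag{16}$$

Apply (16) at $\mathbf y_0\propto(2\delta,2\delta,1)$, with $\mathbf y'\propto(\delta,\delta,1)$ and $\mathbf p=(\frac12,\frac12,0)$. Here $\lambda=2\delta/(1+4\delta)\ge\delta$. So the average of $D_h(\mathbf u_1,\mathbf y_0)$ and $D_h(\mathbf u_2,\mathbf y_0)$ is at most $\frac12+2\varepsilon/\delta$. Exchanging classes 1 and 2 if necessary, we may assume that $D_h(\mathbf u_2,\mathbf y_0)$ obeys this bound.

Use the labels $2,1,2$ and, for $0<t\le1/3$, the model
$$\mathbf y(x)\propto\bigl(e^{t(3-2x)},\,1,\,(2\delta)^{x-1}\bigr).$$
At $x=1$, apply (16) with $\mathbf p=\mathbf u_1$ and $\mathbf y'\propto(1,1,1)$. At $x=2$, apply it with $\mathbf p=\mathbf u_2$ and $\mathbf y'\propto(e^{-t},e^{-t},2\delta)$. In both cases $\lambda=|y_1-y_2|\ge t/4$, so each sample contributes at most $8\varepsilon/t$.

At $x=0$, we have $\mathbf y(0)=\mathbf y_0+\mu(\mathbf u_1-\mathbf y_0)$ with $0\le\mu\le2\delta(e^{3t}-1)\le12\delta t$. The derivative of $D_h(\mathbf u_2,\cdot)$ in the direction $\mathbf u_1-\mathbf y_0$ is
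$$(\mathbf u_2-\mathbf y)^T\nabla^2h(\mathbf y)(\mathbf u_1-\mathbf y_0)\le2S .$$
Adding the three contributions,
$$\inf O_h\le\frac12+\frac{2\varepsilon}\delta+24S\delta t+\frac{16\varepsilon}t .$$
Take $t=\min\{1/3,\sqrt{\varepsilon/(\delta S)}\}$. The last two terms then total at most $40\sqrt{\delta\varepsilon S}+48\varepsilon$. Since $48\varepsilon\le12\varepsilon/\delta$, we obtain (15). The final claim follows because $J^*=1$. ∎

By (14) and Theorem 5, the reweighted family attains this lower bound up to an absolute constant.

## 6 Conclusions

For softmax models with at least three classes, divergences built from a smoothed maximum guarantee $L$ times the minimum training cost, and no smaller factor. Averaging over class weights gives another extension of the MAP $R$-norm entropy, which reaches the minimum cost for every regular matrix. For class-weighted costs it has the closed form (7). For weights $(1,1,\delta)$, its trade-off between approximation error and sensitivity is optimal in order among smooth entropies that recover the value of the minimum cost.

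These results concern global minimization of the training objective over model (1). They do not address the difficulty of that minimization, or models that make $\mathbf z$ exponential in place of $\mathbf y$.

Three questions remain open. For positive matrices, the worst-case ratio of the $R$-norm family lies between $L-1$ and $L$, and we do not know its value. Our examples have equal entries within some columns, and we do not know whether that family fails for generic matrices. Finally, Theorem 6 concerns the minimum value of the objective, and we do not know whether the same sensitivity is needed if only the resulting classifier is required to be optimal.
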